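# Impossible Tuning with High Probability: Tight Lower Bounds and Matching Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Luo, and Wei (2021) showed that a learner with $d$ experts can have regret $\tilde O(\sqrt{V_i\ln d})$ against every expert $i$ at once, where $V_i$ is that expert's own sum of squared losses or squared prediction errors. They conjectured that this cannot hold with high probability if the learner must sample one expert per round. We prove the conjecture and determine, up to universal constants, what can hold instead. Against an oblivious adversary, the optimal bound with probability $1-\delta$ has leading term $\sqrt{V_i(\ln d+1/\delta)}$. The price of confidence is thus polynomial, but the usual $\ln T$ factor, which is unavoidable in expectation, disappears. Against an adaptive adversary, a polylogarithmic additive term forces nearly linear regret, even for constant $\delta$. For both adversaries we find the optimal bound for every additive term $B\ge\ln(d/\delta)$ and attain it efficiently.

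## 1 Introduction

We study the expert problem (Freund and Schapire, 1997) with a learner who must follow a single expert in each round. There are $d\ge2$ experts and $T\ge 2$ rounds. In round $t$, the learner sees a prediction $m_t\in[-1,1]^d$, selects $i_t\in[d]$ at random, and then sees the loss vector $\ell_t\in[-1,1]^d$. An *oblivious* adversary fixes all pairs $(m_t,\ell_t)$ in advance. An *adaptive* adversary may choose $(m_t,\ell_t)$ using $i_1,\dots,i_{t-1}$. Define
$$
\mathrm{Reg}_i=\sum_{t=1}^T(\ell_{t,i_t}-\ell_{t,i}),\qquad V_i=\sum_{t=1}^T(\ell_{t,i}-m_{t,i})^2 .
$$

A fixed learning rate $\eta$ gives expected regret $O(\frac{\ln d}{\eta}+\eta V_i)$ (Cesa-Bianchi et al., 2007; Steinhardt and Liang, 2014). Optimizing $\eta$ for all experts at once became known as "impossible tuning" (Gaillard et al., 2014). Chen et al. (2021) accomplished it, with expected regret $O(\ln(dT)+\sqrt{V_i\ln(dT)})$. Sampling from their algorithm, however, adds noise that is not controlled by $V_i$. In their Section 5, they conjectured that no algorithm has such a bound with high probability.

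Our first contribution is a proof of this conjecture in a sharp form (Section 2). Suppose that regret $B$ is allowed against an expert with $V_i=0$. We show that any bound holding with probability $1-\delta$ must then be, up to constants and an additive $B$, at least
$$
\Psi^{\rm obl}_B(V)=B+\sqrt{V\ln d}+\frac VB\ln\Big(1+\frac{B}{\sqrt{\delta V}}\Big),\qquad
\Psi^{\rm ada}_B(V)=B+\sqrt{V\ln d}+\frac VB\ln\frac1\delta
$$
for oblivious and adaptive adversaries respectively. We set $\Psi^{\rm obl}_B(0)=B$. The last term of $\Psi^{\rm obl}_B$ is at most $\sqrt{V/\delta}$, and it has this order whenever $B\le\sqrt{\delta V}$.

Our second contribution is to attain both functions, for all experts at once and for arbitrary predictions (Sections 3 and 4). The oblivious case is the main one. It shows that the conjecture depends on the meaning of "high probability": regret $O(\ln d+\sqrt{V_i\ln d})$ *is* achievable with probability $0.99$, although it is not achievable in expectation.

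**Table 1:** Summary of results. The last two rows hold with probability $1-\delta$ and are optimal up to universal constants.

| Setting | Logarithmic additive term | Additive term $B\ge\ln\frac d\delta$ |
|---|---|---|
| Expectation (Chen et al., 2021) | $\ln(dT)+\sqrt{V_i\ln(dT)}$ | |
| Oblivious (Theorems 1 and 6) | $\ln\frac d\delta+\sqrt{V_i(\ln d+1/\delta)}$, tight for $V_i\ge\frac1\delta\ln^2\frac d\delta$ | $\Psi^{\rm obl}_B(V_i)$ |
| Adaptive (Theorems 1 and 4) | $\ln\frac d\delta+\sqrt{V_i\ln d}+V_i\frac{\ln(1/\delta)}{\ln(d/\delta)}$ | $\Psi^{\rm ada}_B(V_i)$ |

The closest earlier lower bounds concern the trade-off between expected regret to a favored expert and expected regret to the best one (Even-Dar et al., 2008; Kapralov and Panigrahy, 2011; Koolen, 2013). We use the same kind of instance, with one idle expert and one random walk. To our recollection, the long version of Kapralov and Panigrahy (2011) also gives two-expert tail bounds of the fixed-learning-rate type, related to our adaptive row. We know of no earlier appearance of the oblivious rate. More recent work on second-order bounds (Marinov and Zimmert, 2021; Freund et al., 2026; Luo, 2026) concerns the mixture loss and variances centered at the learner's own loss, so it does not address this question.

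**Notation.** We write $[n]=\{1,\dots,n\}$ and $s\wedge t=\min\{s,t\}$, and $e_i$ is the $i$-th basis vector. We set $x_t=\ell_t-m_t$, and $x_t^2$ is its coordinatewise square. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are universal, and a tilde hides logarithmic factors. We assume $0<\delta\le1/5$ throughout.

## 2 Lower Bounds

Call a nondecreasing function $f:[0,\infty)\to[0,\infty)$ *$\delta$-achievable* against a class of adversaries if some algorithm ensures
$$\Pr\big[\forall i\in[d]:\ \mathrm{Reg}_i\le f(V_i)\big]\ge1-\delta$$
against every adversary in the class. Both $f$ and the algorithm may depend on $d$, $T$, and $\delta$.

**Theorem 1.** *Let $B\ge\ln(d/\delta)$, let $f(0)\le B$, and let $V\in[T]$. If $f$ is $\delta$-achievable against oblivious adversaries, then $f(V)+B=\Omega(\Psi^{\rm obl}_B(V))$. If $f$ is $\delta$-achievable against adaptive adversaries, then $f(V)+B=\Omega(\Psi^{\rm ada}_B(V))$. Both statements hold even when $m_t=0$ for all $t$.*

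The term $\sqrt{V\ln d}$ is standard, and the rest follows from the next lemma. Let $\mathcal L_V$ be the set of sequences of the following form. All predictions are zero. Expert 2 has losses $\pm1$ up to some round $s\le V$ and zero afterwards. Every other expert always has loss zero.

**Lemma 2.** *Let $V\in[T]$, $B\ge1$, $\max\{B,\sqrt V\}\le R\le V/32$, and $\epsilon=16R/V$.*

*(a) If an algorithm ensures $\Pr[\mathrm{Reg}_1>B]\le\delta_1$ and $\Pr[\mathrm{Reg}_2>R]\le\delta_2$ on every sequence in $\mathcal L_V$, then*
$$\tfrac1{100}e^{-3\epsilon B}\le4\epsilon^2V\delta_1+\delta_2 .$$

*(b) If an algorithm ensures $\Pr[\mathrm{Reg}_1>B\text{ or }\mathrm{Reg}_2>R]\le\delta$ against every adaptive adversary that produces sequences in $\mathcal L_V$, then $\frac12e^{-5\epsilon B}\le\delta$.*

**Proof sketch.** Give expert 2 independent losses with mean $-\epsilon$. To keep up, the learner must select it at least $V/2$ times. However these rounds are chosen, the learner's gain follows a random walk with drift $\epsilon$. With probability $\Omega(e^{-3\epsilon B})$, the walk spends about $1/\epsilon^2$ steps below $-B$. An adaptive adversary ends the game at such a moment. An oblivious adversary ends it at a uniformly random time, and so catches such a moment with probability about $1/(\epsilon^2V)$. Appendix A has the complete proofs of Lemma 2 and Theorem 1. ∎

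**Implication 1: the conjecture holds.** Take $d=2$, an oblivious adversary, and $\delta=T^{-a}$ with $a\in(0,1]$. If $f(0)$ is polylogarithmic in $T$, then $f(T)=\tilde\Omega(T^{(1+a)/2})$. At the customary choice $\delta=1/T$, this is nearly linear. An adaptive adversary forces $f(T)=\tilde\Omega(T)$ already at $\delta=1/5$.

**Implication 2: the confidence level must be known.** Suppose that an algorithm has $\mathrm{Reg}_2\le\alpha\sqrt T$ with probability $0.999$ on every sequence, where $1\le\alpha\le\sqrt T/48$. Apply Lemma 2(a) with $V=T$, $R=\alpha\sqrt T$, and $B=1/(3\epsilon)$. On some sequence with $V_1=0$,
$$\Pr\big[\mathrm{Reg}_1>\sqrt T/(48\alpha)\big]=\Omega(1/\alpha^2).$$
Hence no single algorithm is optimal for all $\delta$, a phenomenon also seen in mean estimation (Devroye et al., 2016).

## 3 A Ladder of Learning Rates

Both upper bounds use the deterministic procedure in Algorithm 1. It has levels $j=0,\dots,n$, where $n=\lceil\log_4T\rceil$. Level $j$ has scale $c_j=4^{j+2}$ and learning rate $\eta_j=1/c_j$. It runs optimistic exponential weights over the $d$ experts and the level below it. It outputs a distribution $q_t^j$ and a *charge* $g_t^j$, which is large enough to absorb sampling noise at scale $c_j$.

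When the experts at level $j$ pull ahead of level $j-1$, they pay a *fee* $A_j$, up to a prescribed cap. Until the cap is reached, the fee keeps at least half of the weight $w'$ on the lower level. As a result, level $j$ retains most of any lead it gains.

---
**Algorithm 1: Ladder**

**Input:** $\Lambda_1,\dots,\Lambda_n\ge0$. Set $\Lambda_0=0$ and $A_0\equiv0$.

**Define:**
$$G_j(t)=\sum_{s\le t}g_s^j,\qquad L_i^j(t)=\sum_{s\le t}(\ell_{s,i}+4\eta_jx_{s,i}^2),\qquad F_j(t)=-c_j\ln\Big(\frac1d\sum_{i}e^{-\eta_jL^j_i(t)}\Big),$$
$$A_j(t)=\min\Big\{2\Lambda_j,\ \max_{0\le s\le t}\big(G_{j-1}(s)-F_j(s)\big)\Big\}\quad(j\ge1).$$

**For** $t=1,\dots,T$, receive $m_t$ and perform Steps 1–3 for $j=0,\dots,n$ in order.

1. For each $a\in[d]$, form a component with $\pi_a=e_a$, $\hat h_a=m_{t,a}$, and weight $\frac1d e^{-\eta_j(L_a^j(t-1)+A_j(t-1))}$.
2. If $j\ge1$, add a component with $\pi_0=q_t^{j-1}$, $\hat h_0=h_t^{j-1}$, and weight $e^{-\eta_jG_{j-1}(t-1)}$.
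3. Normalize the weights to a distribution $w'$, and set
$$h_t^j=-c_j\ln\sum_aw'_ae^{-\eta_j\hat h_a},\qquad w_a=w'_ae^{\eta_j(h_t^j-\hat h_a)},\qquad q_t^j=\sum_aw_a\pi_a .$$

Then receive $\ell_t$ and set $g_t^j=h_t^j+\langle q_t^j,x_t+\eta_jx_t^2\rangle$ for every $j$.

---

Several ingredients have precedents. Second-order corrections appear in Hazan and Kale (2010), Steinhardt and Liang (2014), and Chen et al. (2021), and the optimistic step appears in Rakhlin and Sridharan (2013). Kapralov and Panigrahy (2011) stack combiners across scales. The fee resembles the methods of Dawid et al. (2011) for retaining part of a running maximum.

Let $D_j(t)=G_{j-1}(t)-G_j(t)$ be the lead of level $j\ge 1$. The following lemma is proved in Appendix B.

**Lemma 3.** *On every sequence, Algorithm 1 has the following properties.*

*(i) $|g_t^j|\le4$, and $\mathbb E_{i\sim q_t^j}\,e^{\lambda(\ell_{t,i}-g_t^j)}\le1$ for $0\le\lambda\le1/(2c_j)$.*

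*(ii) $G_j(T)\le\sum_t\ell_{t,i}+4V_i/c_j+c_j\ln(2d)+2\Lambda_j$ for all $i\in[d]$.*

*(iii) $D_j(t)\ge\min\{D_j(s),\Lambda_j\}-c_j$ for $j\ge1$ and $0\le s\le t$. In particular, $D_j(t)\ge-c_j$.*

Against an adaptive adversary, it is optimal to sample from one fixed level.

**Theorem 4.** *Let $B\ge\ln(d/\delta)$, set all $\Lambda_j=0$, and let $J$ be the highest level with $c_J\le16B/\ln(1/\delta)$. Against any adaptive adversary, drawing $i_t\sim q_t^J$ ensures, with probability at least $1-\delta$, that $\mathrm{Reg}_i=O(\Psi_B^{\rm ada}(V_i))$ for all $i$.*

## 4 An Optimal Algorithm for Oblivious Adversaries

Sampling from level $j$ creates noise of order $c_j$, which may be far more than we can afford against an expert with small $V_i$. We therefore move to level $j$ only when its lead crosses a random threshold of order $c_j/\delta$. (Random thresholds have a long history against oblivious adversaries; see, for example, Kalai and Vempala, 2005.) By Lemma 3(iii), any further lead is retained and pays for the noise. The dangerous event is that the lead stops within $O(c_j)$ of the threshold, and this has probability $O(\delta)$.

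A union bound over the levels would cost a factor of $\ln T$ in the failure probability. To avoid it, we earn a separate profit of order $c_{j_\star}$, where $j_\star$ is the highest level that could have been used. This profit makes the failure probabilities of the lower levels geometrically summable.

### 4.1 Earning a profit at an unknown scale

Consider $n$ price sequences $Z_j(0),\dots,Z_j(T)$ that are fixed in advance and revealed online. They satisfy $Z_j(0)=0$ and $|Z_j(t)-Z_j(t-1)|\le5$. Before round $t$, a trader selects at most one asset $j$ to hold, and earns $Z_j(t)-Z_j(t-1)$.

Given barriers $b_j=4^{j-1}b_1$ with $b_1\ge10$, call $j$ a *winner* if $Z_j$ reaches $[b_j,\infty)$ without first reaching $(-\infty,-b_j]$. Let $b_\star$ be the largest barrier of a winner, or $0$ if there is none.

**Lemma 5.** *For every $\gamma\in(0,1)$, there is a randomized trader whose total profit $H$ satisfies $H\ge2^{-20}\gamma b_\star-1$ with probability at least $1-12\gamma$, for all such price sequences.*

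The guarantee does not depend on $n$ or $T$. The trader uses the classical gambling idea of accepting a rare large loss in return for a likely small gain (Dubins and Savage, 1965). It buys at a random price level, sells after a small rise, and uses later trades to repay earlier losses. Appendix C.1 gives the strategy and its analysis.

### 4.2 The algorithm and its guarantee

---
**Algorithm 2: Ladder with random thresholds**

**Input:** $\delta$ and $B$.

**Initialize:** Set $K=2^{29}/\delta$, $\Theta_0=0$, and $\Theta_j=c_j(1+Ke^{-B/c_j})$ for $j\in[n]$. Start Algorithm 1 with $\Lambda_j=3\Theta_j$. Start the trader with $\gamma=\delta/48$ and $b_j=Kc_j/6$. Draw $\xi$ uniformly from $[1,2]$.

**For** $t=1,\dots,T$:

1. Let $J_t$ be the largest $j\in[n]$ with $\max_{s<t}D_j(s)\ge\xi\Theta_j$, or $0$ if there is none.
2. Receive $m_t$, and draw $i_t^j\sim q_t^j$ independently for $j\in[n]$.
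3. If the trader holds asset $j$, select $i_t=i_t^j$. If it holds nothing, select a fresh draw $i_t\sim q_t^{J_t}$.
4. Receive $\ell_t$, update the ladder, and report $Z_j(t)=Z_j(t-1)+g_t^{J_t}-\ell_{t,i_t^j}$ to the trader for all $j\in[n]$.

---

Each round takes $O(d\ln T)$ arithmetic operations. We have not optimized the constants.

**Theorem 6.** *Let $B\ge\ln(d/\delta)$. Against any oblivious adversary, Algorithm 2 ensures, with probability at least $1-\delta$, that $\mathrm{Reg}_i=O(\Psi_B^{\rm obl}(V_i))$ for all $i$. In particular, $B=\ln(d/\delta)$ gives*
$$\forall i\in[d],\qquad \mathrm{Reg}_i=O\Big(\ln\frac d\delta+\sqrt{V_i\Big(\ln d+\frac1\delta\Big)}\Big).$$

The proof is in Appendix C.2.

**Implication 3: a bound that is impossible in expectation.** For $d=2$ and $\delta=0.01$, Theorem 6 gives $O(1+\sqrt{V_i})$. No algorithm has this expected regret (cf. Even-Dar et al., 2008). To see why, let expert 1 have loss zero, and let expert 2 have uniform $\pm1$ losses with sum $S$. The learner's expected loss is zero. Expected regret bounds $B$ and $R$ against the two experts therefore require $B\ge\mathbb E\max\{-S-R,0\}$. This is $\Omega(\sqrt T)$ when $R=O(\sqrt T)$ and $T$ is large.

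**Implication 4: path length, variance, and a safe baseline.** Three choices considered by Chen et al. (2021) carry over:

- Taking $m_t=\ell_{t-1}$ turns $V_i$ into the squared path length of expert $i$.
- Taking $m_t$ to be the running mean makes $V_i$ at most one plus twice that expert's sum of squared deviations from its mean.
- Running the algorithm on the losses $(\ell_{t,i}-\ell_{t,1})/2$ gives a bound in terms of $\sum_t(\ell_{t,i}-\ell_{t,1})^2$, a sampled analogue of Sani et al. (2014).

On $\mathcal L_V$, each of these measures is zero for expert 1 and at most $4V$ for expert 2. By Lemma 2, the dependence on $\delta$ is optimal in all three cases.

## 5 Discussions and Open Problems

Theorem 6 controls the regret at a time fixed in advance, and this restriction is necessary. The adversary in Lemma 2(b) uses adaptivity only to stop the game. Its lower bound therefore also applies to oblivious adversaries if the guarantee must hold on all prefixes simultaneously.

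Two questions remain. First, our characterization assumes $B\ge\ln(d/\delta)$, and we do not know the optimal bounds for smaller additive terms. Second, Chen et al. (2021) also bound switching regret. Our ladder only moves upward, and we do not know how the price of confidence depends on the number of switches.

## Appendix A. Omitted Details for Section 2

### A.1 Proof of Lemma 2

The assumptions give
$$\epsilon\le1/2,\qquad B/\epsilon\le V/16,\qquad 1/\epsilon^2\le V/256.\tag{1}$$

Let $W$ and $W'$ be random walks started at zero, whose steps are $\pm1$ with mean $\epsilon$. They are independent of each other and of the learner's internal randomness. In round $t\le V$, let $-\ell_{t,2}$ be the next unused step of $W$ if $i_t=2$, and the next unused step of $W'$ otherwise. All other losses are zero.

Given the learner's internal randomness and the past losses, the new step has the same law in both cases. The losses of expert 2 are therefore i.i.d. and independent of that randomness, so this process is a mixture of oblivious adversaries.

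Let $\nu_t$ count the selections of expert 2 up to round $t$. After $t$ rounds, the regret against expert 1 is $-W_{\nu_t}$, and the regret against expert 2 is $W'_{t-\nu_t}$.

Let $E'$ be the event that $|W'_k-\epsilon k|<4R$ for all $k\le V$. Kolmogorov's inequality gives $\Pr[E']\ge1-V/(16R^2)\ge15/16$. On $E'$, we have $W'_k>8R-4R>R$ for $V/2\le k\le V$. Hence
$$\text{on }E',\quad\text{either }\nu_V>V/2\ \text{ or }\ \mathrm{Reg}_2>R.\tag{2}$$

For an integer $b\ge1$, let $\sigma_b$ be the time at which $W$ first hits $-b$. If the drift is reversed, Wald's identity gives $\mathbb E\sigma_b=b/\epsilon$, so $\sigma_b\le4b/\epsilon$ with probability at least $3/4$. The probability of any path from $0$ to $-b$ is $(\frac{1-\epsilon}{1+\epsilon})^b$ times its probability under the reversed drift. Since $\ln\frac{1+\epsilon}{1-\epsilon}\le2.2\epsilon$ for $\epsilon\le1/2$,
$$\Pr[\sigma_b\le4b/\epsilon]\ge\tfrac34e^{-2.2\epsilon b}.\tag{3}$$

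**Part (a).** Take $b=\lceil B+1/\epsilon\rceil\le B+1.5/\epsilon$ and $u=\lfloor1/(4\epsilon^2)\rfloor$. Let $E$ be the event that $\sigma_b\le4b/\epsilon$ and that $W$ stays strictly below $-b+1/\epsilon$ for the next $u$ steps.

The drift over these steps is at most $1/(4\epsilon)$. By the strong Markov property and Kolmogorov's inequality, the second requirement fails with conditional probability at most $u(4\epsilon/3)^2\le4/9$. Since $E$ and $E'$ are independent,
$$\Pr[E\cap E']\ge\tfrac{15}{16}\cdot\tfrac59\cdot\tfrac34\,e^{-3.3-2.2\epsilon B}\ge\tfrac1{100}e^{-3\epsilon B}.$$

By (1), $4b/\epsilon+u\le V/2$. So on $E$, at least $u+1\ge1/(4\epsilon^2)$ indices $k\le V/2$ have $W_k<-B$. Let $Q$ count the rounds $t\le V$ with $W_{\nu_t}<-B$. By (2), on $E\cap E'$ we have either $Q\ge1/(4\epsilon^2)$ or $\mathrm{Reg}_2>R$.

For each fixed $t$, replacing all losses after round $t$ by zero gives a sequence in $\mathcal L_V$ and leaves the first $t$ rounds unchanged. Thus $\Pr[W_{\nu_t}<-B]\le\delta_1$, and $\mathbb EQ\le\delta_1V$. Markov's inequality now gives $\Pr[E\cap E']\le4\epsilon^2V\delta_1+\delta_2$.

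**Part (b).** Let the adversary use the same losses, but switch to zero losses as soon as the regret against expert 1 exceeds $B$. Take $b=\lfloor B\rfloor+1\le2B$, so that $4b/\epsilon\le V/2$.

Suppose that $E'$ occurs and $\sigma_b\le V/2$. If the adversary switches, then $\mathrm{Reg}_1>B$. If it does not, then $\nu_V<\sigma_b\le V/2$, and (2) gives $\mathrm{Reg}_2>R$. By (3) and independence,
$$\delta\ge\tfrac{15}{16}\cdot\tfrac34e^{-4.4\epsilon B}\ge\tfrac12e^{-5\epsilon B}.\qquad∎$$

### A.2 Proof of Theorem 1

We first prove the standard bound
$$f(V)+B=\Omega(\sqrt{V\ln d}).\tag{4}$$
Let $r=\lfloor\log_2d\rfloor$. If $V<r$, then (4) follows from $B\ge\ln d$. Otherwise, let $L\ge V/(3r)$ be the largest odd integer not exceeding $V/r$. Form $r$ blocks of $L$ rounds, with zero losses afterwards.

Assign each expert a vector in $\{\pm1\}^r$ so that every such vector occurs. In each round of block $k$, draw a uniform sign. Each expert's loss is this sign times the $k$-th coordinate of its vector. The learner's total loss is a sum of independent uniform signs, so it is nonnegative with probability at least $1/2$. The best expert has loss $-\sum_k|S_k|$, where $S_k$ is the sum of the signs in block $k$.

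Each $S_k$ is odd and has point probabilities at most $1/\sqrt L$. An interval $(-y,y)$ contains at most $2y$ odd integers, so $\Pr[|S_k|<\sqrt L/16]\le1/8$. By Markov's inequality, with probability at least $3/4$, at least half of the blocks have $|S_k|\ge\sqrt L/16$. Thus some regret is at least $r\sqrt L/32$ with probability at least $1/4>\delta$. All $V_i$ are at most $V$, and (4) follows.

Now put $R=\max\{f(V),B,\sqrt V\}$, which is $O(f(V)+B)$ by (4), and put $\rho=B/\sqrt{\delta V}$. It remains to show that $R=\Omega(\frac VB\ln(1+\rho))$ in the oblivious case and $R=\Omega(\frac VB\ln\frac1\delta)$ in the adaptive case.

If $R>V/32$, both claims hold, because $\ln\frac1\delta\le B$ and $\ln(1+\rho)\le\ln(1+B)+\frac12\ln\frac1\delta\le2B$. Otherwise Lemma 2 applies. Write $y=\epsilon B=16RB/V$.

In the oblivious case, part (a) and $\epsilon^2V\ge1$ give
$$\tfrac1{100}e^{-3y}\le5\epsilon^2V\delta=5y^2/\rho^2.$$
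Hence $\rho\le23ye^{2y}$, and $1+\rho\le(1+23y)e^{2y}\le e^{25y}$. This yields $R\ge\frac V{400B}\ln(1+\rho)$.

In the adaptive case, part (b) gives $5y\ge\ln\frac1{2\delta}\ge\frac12\ln\frac1\delta$. This yields $R\ge\frac V{160B}\ln\frac1\delta$. ∎

## Appendix B. Omitted Details for Section 3

### B.1 Proof of Lemma 3

We use $e^z\le1+z+z^2$ for $|z|\le1$, and we drop the round index when it is clear.

**Part (i).** By induction on $j$, we have $|h^j|\le1$. Hence $|g^j|\le1+2+4\eta_j\le4$.

We claim that $\mathbb E_{i\sim q^j}e^{\eta_j(m_i-h^j)}\le1$, again by induction. Each component of level $j$ satisfies $\mathbb E_{i\sim\pi_a}e^{\eta_j(m_i-\hat h_a)}\le1$. This is trivial for $a\in[d]$. For $a=0$, it follows from the claim for level $j-1$ and Jensen's inequality. Therefore
$$\mathbb E_{i\sim q^j}e^{\eta_j(m_i-h^j)}\le\sum_aw_ae^{\eta_j(\hat h_a-h^j)}=\sum_aw'_a=1 .$$
In addition,
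$$\mathbb E_{i\sim q^j}e^{\eta_jx_i}\le1+\eta_j\langle q^j,x+\eta_jx^2\rangle\le e^{\eta_j(g^j-h^j)}.$$
The Cauchy–Schwarz inequality combines these into $\mathbb E_{i\sim q^j}e^{\eta_j(\ell_i-g^j)/2}\le1$. Jensen's inequality covers smaller $\lambda$.

**Part (ii).** Fix $j$. Define the component charges $\hat g_a=\ell_a+4\eta_jx_a^2$ for $a\in[d]$, and $\hat g_0=g^{j-1}$ if $j\ge1$. Since $\eta_{j-1}=4\eta_j$, every component satisfies
$$y_a:=\hat g_a-\hat h_a=\langle\pi_a,x+4\eta_jx^2\rangle .$$
As $|4\eta_jx_i|\le1/2$, we have $|y_a|\le3$ and $y_a^2\le\frac94\langle\pi_a,x^2\rangle$. It follows that
$$
-c_j\ln\sum_aw'_ae^{-\eta_j\hat g_a}
=h^j-c_j\ln\sum_aw_ae^{-\eta_jy_a}
\ge h^j+\sum_aw_a(y_a-\eta_jy_a^2)\ge g^j.\tag{5}
$$
The fee is nondecreasing. So by (5), round $t$ multiplies the total unnormalized weight by at most $e^{-\eta_jg_t^j}$. The initial total weight is at most $2$, and thus
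$$\tfrac1de^{-\eta_j(L_i^j(T)+A_j(T))}\le2e^{-\eta_jG_j(T)}.$$
Taking logarithms and using $A_j(T)\le2\Lambda_j$ proves (ii).

**Part (iii).** Define
$$\phi(z)=c_j\ln(1+e^{z/c_j}),\qquad z_t=G_{j-1}(t)-F_j(t)-A_j(t),\qquad \beta_t=A_j(t)-A_j(t-1)\ge0.$$
The total weight before round $t$ is $e^{\eta_j(\phi(z_{t-1})-G_{j-1}(t-1))}$. After the charges $\hat g_a$ are applied, but before the fee changes, it is $e^{\eta_j(\phi(z_t+\beta_t)-G_{j-1}(t))}$. So (5) says that
$$g_t^{j-1}-g_t^j\ge\phi(z_t+\beta_t)-\phi(z_{t-1}).$$

If $\beta_t>0$, then $G_{j-1}-F_j$ attains a new maximum at time $t$, and so $z_t\ge0$. Since $\phi'\ge1/2$ on $[0,\infty)$, we always have $\phi(z_t+\beta_t)\ge\phi(z_t)+\beta_t/2$. Summing and using $\phi\ge0$ gives
$$D_j(t)-D_j(s)\ge\tfrac12\big(A_j(t)-A_j(s)\big)-\phi(z_s).\tag{6}$$

If $A_j(s)<2\Lambda_j$, then $z_s\le0$ and $\phi(z_s)\le c_j$, so $D_j(t)\ge D_j(s)-c_j$. Otherwise $A_j(t)=2\Lambda_j$. Applying (6) from time $0$, where $D_j(0)=A_j(0)=z_0=0$, then gives $D_j(t)\ge\Lambda_j-c_j$. ∎

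### B.2 Proof of Theorem 4

By Lemma 3(i), $\exp\big(\sum_{s\le t}(\ell_{s,i_s}-g_s^J)/(2c_J)\big)$ is a supermartingale. Hence, with probability at least $1-\delta$,
$$\sum_t\ell_{t,i_t}\le G_J(T)+2c_J\ln(1/\delta)\le G_J(T)+32B.$$
For $k\le J$, Lemma 3(iii) gives $G_J(T)\le G_k(T)+\frac43c_J$, and $c_J\le16B$. By Lemma 3(ii),
$$\mathrm{Reg}_i\le O(B)+4V_i/c_k+c_k\ln(2d)\qquad\text{for all }i\text{ and all }k\le J.$$

If $V_i=0$, take $k=0$. Otherwise, put $\bar c=\min\{\sqrt{V_i/\ln d},\,16B/\ln(1/\delta)\}$, which is less than $c_n$ because $V_i\le4T$. Take the largest $k$ with $c_k\le\bar c$, or $k=0$ if there is none. Then $k\le J$ and $\bar c/4\le c_k\le\max\{\bar c,16\}$. Substituting gives the result. ∎

## Appendix C. Omitted Details for Section 4

### C.1 Proof of Lemma 5

Freeze each $Z_j$ when it first leaves $(-b_j,b_j)$. Holding a frozen asset is implemented by holding nothing. After this change, $|Z_j|\le b_j+5$, so one uninterrupted holding of asset $j$ loses at most $2b_j+10\le3b_j$. Every winner has $Z_j(T)\ge b_j$.

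**Phases.** For $p\ge1$, let $r_p=(5/\gamma)2^{16(p-1)}$. Asset $j$ is *eligible* in phase $p$ if $b_j\ge r_p$. Its *window* is then $\omega_{j,p}=\sqrt{b_jr_p}\ge5$. Its *rise* is its current price minus its price at the start of the phase.

Phase 1 starts at time $0$. A phase ends when some eligible asset has a rise at least as large as its window, and the next phase then starts. The last phase, $p_\star$, ends at time $T$. The phases depend only on the prices.

We claim that
$$b_\star\le9r_{p_\star}.\tag{7}$$
Indeed, a winner $j$ with $b_j\ge r_{p_\star}$ is eligible in every phase. It rises by at most $\omega_{j,p}+5\le2\omega_{j,p}$ in phase $p$. Hence $b_j\le\sum_{p\le p_\star}2\omega_{j,p}\le3\sqrt{b_jr_{p_\star}}$, which gives (7).

**Strategy.** Let $Q_p\ge0$ be the trader's debt at the start of phase $p$, that is, the negative part of its profit so far.

- If $Q_p>r_p$, the trader sits out the phase.
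- Otherwise it draws $\zeta_p$ uniformly from $(0,1)$. It waits until some eligible asset $j$ has rise at least $\zeta_p\omega_{j,p}$, and buys it, breaking ties by index. It holds this asset until the holding has earned at least $\gamma r_p+Q_p$ or the phase ends. It makes no other trade in the phase.

The trader is *stuck with $j$* if it buys $j$ and does not reach its target. This includes a purchase triggered at the very end of the phase. A phase is *bad* if the trader sits out or is stuck.

**Analysis.** Put $u_p=Q_p/r_p$. Condition on the earlier phases and suppose that $u_p\le1$. Let $\bar Z$ be the maximum rise of asset $j$ during the phase, which is not random. At a purchase of $j$, its rise is less than $\zeta_p\omega_{j,p}+5$. Being stuck with $j$ therefore requires
$$\zeta_p\omega_{j,p}\le\bar Z<\zeta_p\omega_{j,p}+5+\gamma r_p+Q_p .$$
Since $5\le\gamma r_p$, this has conditional probability at most
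$$(2\gamma+u_p)\sqrt{r_p/b_j}.\tag{8}$$

The debt can grow only if the trader is stuck with some $j$, and then by at most $3b_j$. The barriers have ratio $4$, so the sums over eligible assets satisfy
$$\sum_j(r_p/b_j)^{1/2}\le2,\qquad \sum_j(r_p/b_j)^{1/2}(3b_j)^{1/4}\le\frac{3^{1/4}}{1-2^{-1/2}}\,r_p^{1/4}\le5r_p^{1/4}.$$
Using (8), subadditivity of the fourth root, and $u_p\le u_p^{1/4}$, we obtain
$$\mathbb E\big[Q_{p+1}^{1/4}\mid\text{earlier phases}\big]\le r_p^{1/4}\big(6u_p^{1/4}+10\gamma\big).$$
This also holds if $u_p>1$, since the debt is then unchanged. We have $r_{p+1}^{1/4}=16r_p^{1/4}$ and $u_1=0$. By induction, $\mathbb E[u_p^{1/4}]\le\gamma$ for every $p$.

By (8), phase $p$ is bad with conditional probability at most $4\gamma+2u_p^{1/4}$. This bound is trivially valid when $u_p>1$. So each phase is bad with probability at most $6\gamma$.

A phase that is not bad does not decrease the profit. If also $p<p_\star$, a purchase must occur, and the phase ends with total profit at least $\gamma r_p$. If $p_\star\ge2$, then with probability at least $1-12\gamma$ neither of the last two phases is bad. In that case, (7) gives
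$$H\ge\gamma r_{p_\star-1}\ge2^{-20}\gamma b_\star.$$
If $p_\star=1$, then $H\ge0$ with probability at least $1-6\gamma$, while (7) gives $2^{-20}\gamma b_\star\le45\cdot2^{-20}<1$. ∎

### C.2 Proof of Theorem 6

Fix the adversary's sequence. All quantities in Algorithm 1 are then deterministic. Let $M_j=\max_{t\le T}D_j(t)$. Let $j_\star$ be the largest $j\in[n]$ with $M_j\ge\Theta_j$, or $0$ if there is none, and write $c_\star=c_{j_\star}$. The sequence $J_t$ is nondecreasing, $J_1=0$, and $J:=J_T\le j_\star$.

Let $Y(t)=\sum_{s\le t}g_s^{J_s}$. Let $N$ be the sum of $\ell_{t,i_t}-g_t^{J_t}$ over the rounds in which the trader holds nothing. By the definition of the prices,
$$\sum_t\ell_{t,i_t}=Y(T)+N-H.\tag{9}$$
We bound the three terms in turn.

**Step 1: the charges.** For $j\in[n]$, let $\tau_j\in[T]$ be the last round with $J_t<j$. Since $g_t^{J_t}=g_t^0-\sum_{j=1}^{J_t}(g_t^{j-1}-g_t^j)$, every level $k$ satisfies
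$$Y(t)-G_k(t)=\sum_{j=1}^kD_j(t\wedge\tau_j)-\sum_{j>k}\big(D_j(t)-D_j(t\wedge\tau_j)\big).\tag{10}$$

Each $D_j$ changes by at most $8$ per round, so
$$D_j(\tau_j)\le\xi\Theta_j+8\le3\Theta_j=\Lambda_j.$$
Since $\Theta_{j+1}\ge4\Theta_j$, the first sum in (10) is at most $4\Theta_k$ at $t=T$. In the second sum, the terms with $j>J$ vanish. Each other term is at least $-c_j$ by Lemma 3(iii).

Define the surplus
$$U=\min\{M_J,\Lambda_J\}-\xi\Theta_J\quad\text{if }J\ge1,\qquad U=0\quad\text{if }J=0.$$
Then $0\le U\le2\Theta_J$. For $J\ge1$, apply Lemma 3(iii) at a time when $D_J$ is maximal. This gives the stronger bound $D_J(T)-D_J(\tau_J)\ge U-c_J-8$.

For $k<J$, we conclude that $Y(T)-G_k(T)\le4\Theta_k+\frac43c_J+8-U$. For $k\ge J$, we have $Y(T)-G_k(T)\le4\Theta_k\le6\Theta_k-U$. In both cases,
$$Y(T)\le G_k(T)+6\Theta_k+2c_J-U.\tag{11}$$

**Step 2: the sampling noise.** Condition on $\xi$, on all the draws $i_t^j$, and on the trader's randomness. This determines every $J_t$, the surplus $U$, and the rounds that contribute to $N$. The fresh draws remain independent. By Lemma 3(i), the conditional expectation of $e^{N/(2c_J)}$ is at most $1$. With $z=64B+c_\star$, Markov's inequality gives
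$$\Pr[N+2c_J-U>z]\le\mathbb E\exp\Big(1-\frac{z+U}{2c_J}\Big).$$

The event $J=0$ contributes at most $e^{1-2B}\le e(\delta/2)^2\le\delta/4$ to this expectation.

For $1\le j\le j_\star$, the variable $\min\{M_j,\Lambda_j\}-\xi\Theta_j$ has density at most $1/\Theta_j$. On the event $J=j$, it is nonnegative and equals $U$. Therefore
$$\mathbb E\big[\mathbf 1\{J=j\}e^{-U/(2c_j)}\big]\le\frac1{\Theta_j}\int_0^\infty e^{-u/(2c_j)}\,du=\frac{2c_j}{\Theta_j}\le\frac2Ke^{B/c_j}.$$
Using $e^{-v}\le1/v$, these events together contribute at most
$$\frac{2e}K\sum_{j=1}^{j_\star}e^{-c_\star/(2c_j)}\le\frac{4e}K\sum_{j=1}^{j_\star}\frac{c_j}{c_\star}\le\frac{15}K\le\frac\delta4 .$$
So with probability at least $1-\delta/2$,
$$N+2c_J-U\le64B+c_\star.\tag{12}$$

**Step 3: the trader's profit.** Given $\xi$ and the draws $i_t^j$, the prices are fixed. Their increments are at most $5$ in absolute value by Lemma 3(i). Lemma 5 thus gives $H\ge2^{-20}\gamma b_\star-1$ with probability at least $1-\delta/4$. We claim that with probability at least $1-\delta/2$,
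$$H\ge c_\star-B-17.\tag{13}$$
If $j_\star=0$ or $c_\star<B$, this already follows from $H\ge-1$.

Otherwise, write $b=b_{j_\star}=Kc_\star/6$, and note that $\Theta_{j_\star}\ge Kc_\star/e\ge2b$. Let $t_\star$ be the first time with $D_{j_\star}(t_\star)\ge\Theta_{j_\star}$. For $t\le t_\star$ we have $J_t<j_\star$. So (10) and Lemma 3(iii) give
$$Y(t)-G_{j_\star}(t)\ge D_{j_\star}(t)-\sum_{1\le j<j_\star}c_j\ge D_{j_\star}(t)-c_\star/3 .$$
By Lemma 3(i) and Ville's maximal inequality, with probability at least $1-\delta/4$,
$$\sum_{s\le t}\ell_{s,i_s^{j_\star}}\le G_{j_\star}(t)+2c_\star\ln(4/\delta)\qquad\text{for all }t.$$
Since $c_\star/3+2c_\star\ln(4/\delta)\le b/2$, this event implies $Z_{j_\star}(t)\ge D_{j_\star}(t)-b/2$ for all $t\le t_\star$.

We also have $D_{j_\star}(t)\ge-c_\star>-b/2$ and $D_{j_\star}(t_\star)\ge2b$. Hence asset $j_\star$ is a winner, and
$$2^{-20}\gamma b_\star\ge2^{-20}\cdot\frac{\delta}{48}\cdot\frac{Kc_\star}{6}\ge c_\star.$$
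This proves (13).

**Step 4: choosing the level.** With probability at least $1-\delta$, both (12) and (13) hold. Combine them with (9), (11), and Lemma 3(ii). The terms $c_\star$ cancel, leaving
$$\mathrm{Reg}_i\le\frac{4V_i}{c_k}+c_k\ln(2d)+12\Theta_k+65B+17\qquad\text{for all }i\in[d]\text{ and }0\le k\le n.\tag{14}$$

If $V_i=0$, take $k=0$. Otherwise, put
$$\rho=\frac B{\sqrt{\delta V_i}},\qquad \bar c=\min\Big\{\sqrt{\frac{V_i}{\ln d}},\ \frac B{2\ln(1+\rho)}\Big\}<c_n.$$
Take the largest $k$ with $c_k\le\bar c$, or $k=0$ if there is none. Then $\bar c/4\le c_k\le\max\{\bar c,16\}$, so both $V_i/c_k$ and $c_k\ln(2d)$ are $O(\Psi_B^{\rm obl}(V_i))$.

It remains to bound $\Theta_k=c_k+Kc_ke^{-B/c_k}$ for $k\ge1$. The function $c\mapsto ce^{-B/c}$ is increasing, $1/\delta=\rho^2V_i/B^2$, and $\rho/(1+\rho)\le\ln(1+\rho)$. Therefore
$$\frac{c_ke^{-B/c_k}}\delta\le\frac{V_i}{2B}\cdot\frac{\rho^2}{(1+\rho)^2\ln(1+\rho)}\le\frac{V_i}{2B}\ln(1+\rho).$$
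Thus the right-hand side of (14) is $O(\Psi_B^{\rm obl}(V_i))$. The last statement of the theorem follows from $\ln(1+\rho)\le\rho$. ∎
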